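\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\hth}{\hat{\bm\theta}}
\newcommand{\tth}{\tilde{\bm\theta}}
\newcommand{\vth}{\bm\vartheta}
\newcommand{\D}{\mathcal D}
\newcommand{\Ts}{T_{\rm s}}
\newcommand{\yr}{y_{\rm r}}
\begin{document}

\title{Modular Backstepping Without Nonlinear Damping: A Sharp Growth Threshold for Global Composite Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modular backstepping without nonlinear damping has been combined with a high-order tuner to obtain exponential convergence for strict-feedback systems, but only with suitably chosen gains, on given balls of states and parameters, and under excitation conditions. This paper keeps that control law and determines how much regressor growth a tuner can handle globally. For noise-free plants whose regressors and their derivatives obey a weighted growth bound, and for references with a known bound, a staged composite learning tuner with a smooth estimate ensures global boundedness and exponential tracking for arbitrary positive gains, without excitation or a parameter bound. Under interval excitation, the estimate is exact after a delay independent of the exciting strength. The growth exponents are superlinear, and those of the last state equation are sharp: if any one is exceeded, there is a plant for which no gains and no tuner give global boundedness. For third-order plants, the threshold is quadratic growth in the third state. Without the growth bound, the convergence results hold semiglobally for sufficiently large gains.
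\end{abstract}

\begin{IEEEkeywords}
Adaptive control, composite learning, global stability, growth condition, high-order tuner.
\end{IEEEkeywords}

The simplest adaptive controllers insert a parameter estimate into a law designed for known parameters. For nonlinear plants, the classical global results of this kind need either growth restrictions of Lipschitz type \cite{Sastry1989} or the extended matching condition \cite{KKM1991a}; see \cite{Praly1991} for a unified account. Adaptive backstepping removes both restrictions by changing the control law, through overparameterization \cite{KKM1991b}, tuning functions \cite[Ch.~4]{Krstic1995}, or nonlinear damping \cite[Chs.~5--6]{Krstic1995}. Other designs for strict-feedback systems use time-varying or dynamic feedback gains \cite{Ye2022,DADS2026}.

A second line of work uses stored data to dispense with persistent excitation (PE). Composite learning needs only interval excitation (IE) \cite{Pan2016}. In \cite{Shen2024}, excitation assumptions are removed from a Lyapunov-based design by separating excited and unexcited parameter directions. The batch least-squares identifier of \cite{Karafyllis2018} achieves regulation at the nominal rate without excitation and changes its estimate at most once per parameter. That estimate jumps, so it cannot drive a control law that contains its derivatives.

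A high-order tuner (HOT) supplies such derivatives exactly \cite{Morse1992}. It was used together with nonlinear damping in \cite{Nikiforov2001,Nikiforov2022}. The closest work to ours is that of Shi, Li, Wen, and Pan \cite{Shi2024}, who drop the damping terms and drive the resulting law by a composite learning HOT. Their Theorem~2 states that, under a partial identifiability assumption, suitable gains and filter constants give ultimate boundedness for states and parameters in given balls. Exponential convergence follows under IE, or under partial IE with a fixed set of active channels.

This leaves three questions about the undamped law:
\begin{enumerate}
\item Can the result be global, with gains that are not chosen according to the size of the uncertainty?
\item Does exponential tracking need any excitation?
\item Are there plants for which every tuner fails?
\end{enumerate}
The difficulty is a form of peaking \cite{Sussmann1991}. A wrong estimate must be corrected before the state escapes, yet a fast correction feeds large derivatives into the virtual controls and thus into the regressors. Our design proceeds as follows: first, the states are weighted by how strongly they peak; second, target estimates are computed by the projection of \cite{Karafyllis2018}; finally, the estimate is moved to each target at a slow pace in \emph{logarithmic} time. The contributions, all for noise-free plants, are threefold:
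\begin{enumerate}
\item Under a weighted growth bound on the regressors and their derivatives, and with a known bound on the reference, a new HOT makes the control law of \cite{Shi2024} globally bounded and exponentially tracking for all positive gains, without excitation (Theorem~2, setting G);
\item If any growth exponent of the last state equation is increased, there is a single plant that defeats all gains and all HOTs (Theorem~3);
\item Without a growth bound, the same convergence results hold semiglobally for large gains, so the identifiability and excitation assumptions of \cite{Shi2024} are not needed for tracking (Theorem~2, setting S).
\end{enumerate}
Critical exponents are known for the different problem of output-feedback stabilization \cite{Mazenc1994}. We know of no earlier sharp threshold for the undamped modular law.

\textit{Notation}: $\|\cdot\|$ is the Euclidean or induced norm, $A^+$ is the Moore--Penrose inverse, and $\Omega_c$ is the closed ball of radius $c$ about the origin. For a multi-index $\gamma$, $\partial^\gamma$ is the corresponding derivative in $\bm x$ and $|\gamma|$ is its order. The letter $C$ denotes positive constants that may change between occurrences.

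\section{Problem Formulation}

The plant is the strict-feedback system of order $n\ge2$
\begin{align}\label{plant}
\left\{\begin{array}{l}
\dot x_i=x_{i+1}+\bm\varphi_i^T(\bm x_i)\bm\theta,\quad 1\le i<n,\\
\dot x_n=\beta(\bm x)u+\bm\varphi_n^T(\bm x)\bm\theta,
\end{array}\right.
\end{align}
where $\bm x_i:=[x_1,\dots,x_i]^T$, the state $\bm x=\bm x_n$ is measured, $\bm\varphi_i$ and $\beta$ are known, and $\bm\theta\in\mathbb R^N$ is constant and unknown. The output $x_1$ should follow a reference $\yr$.

Fix an index $\nu\in\{1,\dots,n-1\}$ such that $\bm\varphi_i\equiv\bm0$ for all $i<\nu$. The choice $\nu=1$ is always allowed. Put
\begin{gather*}
m:=n-\nu,\qquad w_j:=\max\{j-\nu-1,0\},\\
w(\gamma):=\sum_{j=1}^n w_j\gamma_j,\qquad
\langle\bm x\rangle:=1+\sum_{j=\nu+2}^n|x_j|^{1/w_j}.
\end{gather*}

\textit{Definition 1:} A regressor $\Phi(t)\in\mathbb R^{N\times n}$ is of IE at time $T_{\rm e}$ if $\int_{T_{\rm e}-\tau_{\rm d}}^{T_{\rm e}}\Phi\Phi^Td\tau\ge\sigma I$ for some $\sigma>0$ and $\tau_{\rm d}\in(0,T_{\rm e}]$.

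\textit{Definition 2:} A regressor is of partial IE at time $T_{\rm a}$ with active set $\mathcal I$ if its rows indexed by $\mathcal I$ form a regressor of IE at $T_{\rm a}$ and its other rows vanish on the same window.

\textit{Definition 3:} A HOT is a causal rule that produces an estimate $\hth\in\mathcal C^{n-1}$ and its first $n-1$ derivatives, with initial values $\hth(0),\dots,\hth^{(n-2)}(0)$ independent of $\bm\theta$.

Definition 2 is partial IE on the active channels, as used in \cite{Shi2024}. We write $\tth:=\bm\theta-\hth$, and $\tth_\zeta$ for its components in $\mathcal I$. The goal is to obtain boundedness and exponential tracking from the law of the next section by designing only the HOT.

\section{Modular Backstepping Control Design}

\textit{Assumption 1:} $\bm\varphi_i\in\mathcal C^{n-i}$, $\beta$ is continuous and nowhere zero, $\yr\in\mathcal C^n$, and $|\yr^{(k)}|\le c_{\rm r}$ for $0\le k\le n$ with $c_{\rm r}$ known.

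With $x_{n+1}:=\beta u$, let
\begin{align*}
\D:={}&\sum_{j=1}^n(x_{j+1}+\bm\varphi_j^T\hth)\frac{\partial}{\partial x_j}\\
&+\sum_{k\ge0}\Big(\hth^{(k+1)}\cdot\frac{\partial}{\partial\hth^{(k)}}
+\yr^{(k+1)}\frac{\partial}{\partial\yr^{(k)}}\Big)
\end{align*}
be differentiation along the estimated model. Starting from $v_0=e_0=0$, the law of \cite{Shi2024} reads, for $i=1$ to $n$,
\begin{subequations}\label{law}
\begin{align}
e_i&=x_i-v_{i-1}-\yr^{(i-1)},\label{lawa}\\
v_i&=-k_{{\rm c}i}e_i-e_{i-1}-\bm\varphi_i^T\hth+\D v_{i-1},\\
u&=(v_n+\yr^{(n)})/\beta(\bm x),
\end{align}
\end{subequations}
with gains $k_{{\rm c}i}>0$. Setting $e_{n+1}:=0$, one obtains
\begin{align}\label{rec}
e_{i+1}=\D e_i+k_{{\rm c}i}e_i+e_{i-1},\quad 1\le i\le n.
\end{align}
Moreover, $\dot e_i=\D e_i+\bm\psi_i^T\tth$ with $\bm\psi_i:=\bm\varphi_i-\sum_{j<i}\frac{\partial v_{i-1}}{\partial x_j}\bm\varphi_j$. Hence $\bm e:=[e_1,\dots,e_n]^T$ obeys
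\begin{align}\label{err}
\dot{\bm e}=\Lambda\bm e+\Phi^T\tth,\qquad\Phi:=[\bm\psi_1,\dots,\bm\psi_n],
\end{align}
where $\Lambda$ is tridiagonal with diagonal $-k_{{\rm c}i}$, superdiagonal $1$, and subdiagonal $-1$. In particular, $\|e^{\Lambda t}\|\le e^{-k_{\rm c}t}$ with $k_{\rm c}:=\min_ik_{{\rm c}i}$. Since \eqref{lawa} is triangular, bounds on $\bm e$ and $\hth,\dots,\hth^{(n-1)}$ give bounds on $\bm x$, $\Phi$, and $u$. Solutions need not be unique under Assumption 1, and all statements below apply to every maximal solution.

The global result uses the following growth bound.

\textit{Assumption 2:} There is a continuous function $c$ such that
\begin{align}\label{growth}
\|\partial^\gamma\bm\varphi_i(\bm x_i)\|\le c(\bm x_{\nu+1})\,\langle\bm x\rangle^{\,i-\nu-w(\gamma)}
\end{align}
for all $\bm x\in\mathbb R^n$, $\nu+2\le i\le n$, and $|\gamma|\le n-i$.

\textit{Remark 1:} Growth in $x_1,\dots,x_{\nu+1}$ is unrestricted, and the assumption is void under extended matching ($\nu=n-1$). For $\nu+2\le j\le i$, the regressor $\bm\varphi_i$ may grow in $x_j$ with the exponent $(i-\nu)/(j-\nu-1)>1$. No derivative condition is imposed on $\bm\varphi_n$. For $i<n$, a negative exponent in \eqref{growth} forces the derivative to vanish, which matters only if $m\ge5$. The bound holds whenever $\bm\varphi_i$ is a polynomial in $x_{\nu+2},\dots,x_i$ of weighted degree at most $i-\nu$ with $\mathcal C^{n-i}$ coefficients depending on $\bm x_{\nu+1}$.

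Call $\bm e_{\rm s}:=[e_1,\dots,e_{\nu+1}]^T$ the slow error, and define
\[
\rho_k:=1+\sum_{l=1}^k\big(|e_{\nu+1+l}|^{1/l}+\|\hth^{(l)}\|^{1/l}\big),\quad 1\le k<m.
\]

\textit{Lemma 1:} Under Assumptions 1--2, for each $b>0$ there is $C$ such that $\|\bm e_{\rm s}\|,\|\hth\|\le b+1$ implies $\|\bm\psi_i\|\le C$ for $i\le\nu+1$ and
\begin{align}\label{psib}
\|\bm\psi_{\nu+1+k}\|\le C\rho_k^{k+1},\quad1\le k<m.
\end{align}

\begin{IEEEproof}
Let $\bm y_{\rm r}$ collect $\yr$ and its derivatives. By \eqref{law}, $v_i$ is free of $\hth$ for $i<\nu$. For $k\ge0$, apart from $\bm y_{\rm r}$, the function $v_{\nu+k}$ depends only on $\bm x_{\nu+k}$ and $\hth,\dots,\hth^{(k)}$, and $\bm\psi_{\nu+1+k}$ depends only on $\bm x_{\nu+1+k}$ and $\hth,\dots,\hth^{(k)}$. Thus \eqref{lawa} bounds $\bm x_{\nu+1}$, and the first claim follows.

Say that a $\mathcal C^\kappa$ function $a(\bm x,\hth,\bm y_{\rm r})$ has degree $d$ if each of its partial derivatives of total order at most $\kappa$ is $O(\langle\bm x\rangle^{d-w(\gamma)})$, uniformly for bounded $(\bm x_{\nu+1},\hth,\bm y_{\rm r})$, where $\gamma$ counts the derivatives taken in $\bm x$. Degrees add under products, and $\partial/\partial x_j$ lowers the degree by $w_j$. Give the components of $\hth^{(l)}$ the weight $l$. Let $\mathcal S_d^\kappa$ consist of the finite sums of products $aP$, where $P$ is a monomial in $\hth^{(1)},\hth^{(2)},\dots$ of some weight $d'\le d$ and $a\in\mathcal C^\kappa$ has degree $d-d'$.

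Both $x_{j+1}$ and $\bm\varphi_j$ have degree $w_j+1$ for $j<n$. Therefore $\D$ and $\bm\varphi_j\partial/\partial x_j$ map any element of $\mathcal S_d^{n-i+1}$ that is free of $x_i,\dots,x_n$ into $\mathcal S_{d+1}^{n-i}$. Also $v_i\in\mathcal S_0^{n-i}$ for $i\le\nu$, while for $i>\nu$ the function $\bm\varphi_i$ has degree $i-\nu$ and $x_i$ has degree $i-\nu-1$. Induction in \eqref{law} gives $v_i,\bm\psi_i\in\mathcal S_{i-\nu}^{n-i}$ for $i>\nu$.

An element of $\mathcal S_d^\kappa$ is bounded by $C(\langle\bm x\rangle+\sum_l\|\hth^{(l)}\|^{1/l})^d$, and variables on which it does not depend may be set to zero in this bound. Applying this to $v_{\nu+k}$ in \eqref{lawa} yields $|x_{\nu+1+k}|\le C\rho_k^k$ by induction on $k$. Applying it to $\bm\psi_{\nu+1+k}$ then yields \eqref{psib}.
\end{IEEEproof}

\section{Composite Learning Design}

As in \cite[Ch.~6]{Krstic1995} and \cite{Shi2024}, introduce the swapping filters
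\begin{align}\label{swap}
\dot{\bm\zeta}=\Lambda\bm\zeta+\Phi^T\hth,\qquad
\dot\Phi_{\rm s}^T=\Lambda\Phi_{\rm s}^T+\Phi^T
\end{align}
with $\bm\zeta(0)=-\bm e(0)$ and $\Phi_{\rm s}(0)=\bm0$, so that $\bm e+\bm\zeta=\Phi_{\rm s}^T\bm\theta$. The data are stored by
\begin{align}\label{mem}
\dot\Psi=-\Psi+\Phi_{\rm s}\Phi_{\rm s}^T,\qquad
\dot{\bm q}=-\bm q+\Phi_{\rm s}(\bm e+\bm\zeta)
\end{align}
with zero initial values, which gives $\bm q=\Psi\bm\theta$. For $t>0$,
\begin{align}\label{ker}
\Psi(t)\bm a=\bm0&\iff\Phi_{\rm s}^T\bm a\equiv\bm0\text{ on }[0,t]\notag\\
&\iff\Phi^T\bm a\equiv\bm0\text{ on }[0,t].
\end{align}
Thus $\Pi(t):=\Psi^+(t)\Psi(t)$ is the orthogonal projector onto the span of all past columns of $\Phi$, or equivalently of $\Phi_{\rm s}$. Its range is nondecreasing, and $\Pi(0)=\bm0$.

The main design step is to move $\hth$ to a target without causing finite escape. Fix a $\mathcal C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eta\in(0,1)$, let
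\begin{align}\label{prof}
\chi_\eta(\tau):=\begin{cases}
\chi\Big(\eta\ln\dfrac{\eta^2}{\eta^2-\tau}\Big),&\tau<\eta^2,\\
1,&\tau\ge\eta^2.
\end{cases}
\end{align}
This function is $\mathcal C^\infty$, vanishes for $\tau\le0$, and equals $1$ for $\tau\ge\tau_\eta:=\eta^2(1-e^{-1/\eta})$. The transition is short in real time but lasts $1/\eta$ in logarithmic time.

\textit{Lemma 2:} Under Assumptions 1--2, fix the gains and $\Ts>0$. For each integer $b\ge1$, there are $\eta=\eta(b)\in(0,1)$ with $\eta^2\le\Ts$ and an integer $R(b)\ge b$, both independent of $\bm\theta$, with the following property. Let $\|\vth\|\le b$, let $\bm\pi$ be smooth with $\|\bm\pi^{(k)}(t)\|\le b$ for all $t$ and $0\le k<n$, and put
\begin{align}\label{blend}
\hth(t)=\bm\pi(t)+\chi_\eta(t-t_0)\big(\vth-\bm\pi(t)\big).
\end{align}
Then $\|\hth^{(k)}(t)\|\le R(b)$ for all $t$ and $0\le k<n$. Moreover, if $\|\bm e(t_0)\|\le b$ and
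\begin{align}\label{nom}
\dot{\bm e}=\Lambda\bm e+\Phi^T(\vth-\hth)\quad\text{on }[t_0,t_1],
\end{align}
then $\|\bm e\|\le R(b)$ on $[t_0,t_1]$.

\begin{IEEEproof}
The constants in this proof depend on $b$, $c_{\rm r}$, $\chi$, the regressors, and the gains, but not on $\eta$. For $t_0\le t\le\min\{t_1,t_0+\tau_\eta\}$, set
\[
\delta:=\eta^2-(t-t_0),\qquad s:=\ln(\eta^2/\delta)\in[0,1/\eta].
\]
For $k\ge1$, $\delta^k\chi_\eta^{(k)}$ is a fixed linear combination of $\eta^i\chi^{(i)}(\eta s)$ with $1\le i\le k$. Since $\delta\le\eta^2$, the Leibniz rule gives
\begin{align}\label{jets}
\|\hth\|\le b,\qquad\delta^k\|\hth^{(k)}\|\le C\eta,\quad1\le k<n.
\end{align}
Define $E_k:=\delta^ke_{\nu+1+k}$ for $0\le k\le m$, so that $E_m=0$. Consider the longest initial interval on which
\begin{align}\label{boot}
\|\bm e_{\rm s}\|\le b+1,\qquad|E_k|\le\eta,\quad1\le k<m.
\end{align}
At $s=0$ one has $|E_k|\le b\eta^2$ for $k\ge1$, so \eqref{boot} holds strictly there if $\eta<1/b$.

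On this interval, \eqref{jets} and \eqref{boot} give $\delta\rho_k\le C\eta^{1/k}$. By Lemma 1,
\begin{align}\label{gain}
\delta^{k+1}\|\bm\psi_{\nu+1+k}\|\le C\eta^{1+1/k}\le C\eta^{1+1/m}.
\end{align}
For $1\le k<m$ and $i=\nu+1+k$, equation \eqref{nom} becomes
\begin{align*}
\frac{dE_k}{ds}={}&-kE_k+E_{k+1}-k_{{\rm c}i}\delta E_k-\delta^2E_{k-1}\\
&+\delta^{k+1}\bm\psi_i^T(\vth-\hth).
\end{align*}
The last three terms and the initial value are $O(\eta^{1+1/m})$. Variation of constants, applied for $k=m-1,\dots,1$ in turn, gives $|E_k|\le C\eta^{1+1/m}$ uniformly in $s$.

Every leading block of $\Lambda$ has a negative definite symmetric part. Hence $d\|\bm e_{\rm s}\|/ds\le C\delta+|E_1|$ almost everywhere, and $s\le1/\eta$ gives
\[
\|\bm e_{\rm s}\|\le b+C\eta+C\eta^{1/m}.
\]
Fix $\eta$ so small that these estimates make all inequalities in \eqref{boot} strict and $\eta^2\le\Ts$. By continuity, \eqref{boot} then holds up to $\min\{t_1,t_0+\tau_\eta\}$. As $\delta\ge\eta^2e^{-1/\eta}$, it follows that
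\[
\|\bm e\|\le b+1+m\big(\eta^{-2}e^{1/\eta}\big)^{m}
\]
up to that time. Afterwards $\hth=\vth$, so $\|\bm e\|$ does not increase. For this fixed $\eta$, the derivatives of \eqref{blend} up to order $n-1$ are also bounded in terms of $b$. Take $R(b)$ above all these bounds.
\end{IEEEproof}

Algorithm 1 uses these transitions in stages. In stage $l$, the tuner holds a target $\vth_l$ and a planned estimate $\bm\pi_l(\cdot)$, and it monitors the generalized prediction error
\[
\bm\xi_l(t):=\bm q(t)-\Psi(t)\vth_l=\Psi(t)(\bm\theta-\vth_l).
\]

\begin{algorithm}[!t]
\caption{Staged composite learning HOT}
\begin{algorithmic}[1]
\State \textbf{Initialize}: $t_0=0$, $\vth_0=\hth(0)$, $\bm\pi_0\equiv\vth_0$, $R_0=\lceil\max\{\|\bm e(0)\|,\|\vth_0\|\}\rceil$
\For{$l=0,1,2,\dots$}
\State Apply $\hth=\bm\pi_l$ until the first $t>t_l$, if any, at which
\Statex \qquad\quad (a) $t/\Ts$ is an integer and $\bm\xi_l(t)\ne\bm0$, or
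\Statex \qquad\quad (b) $\|\bm e(t)\|=R_l+1$
\State $t_{l+1}\gets t$, \ $\vth_{l+1}\gets\vth_l+\Psi^+(t)\bm\xi_l(t)$
\State $b\gets\max\{R_l+1,\lceil\|\vth_{l+1}\|\rceil\}$
\State $\eta\gets\eta(b)$, \ $R_{l+1}\gets R(b)$
\State $\bm\pi_{l+1}\gets\bm\pi_l+\chi_\eta(\,\cdot-t_{l+1})(\vth_{l+1}-\bm\pi_l)$
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $R_l$ bounds $\|\bm e(t_l)\|$ and $\|\bm\pi_l^{(k)}\|$ for $0\le k<n$. Thus every stage has positive length, and the size hypotheses of Lemma 2 hold at every restart. Each plan is an explicit function of time, and $\chi_\eta$ is flat at $0$. Hence $\hth\in\mathcal C^\infty$, its derivatives are available exactly, and $u$ is continuous.

We also use a \emph{sampled mode}, which does not need Assumption 2. In this mode, test (b) and Lines 5--6 are omitted, and $\eta\in(0,1)$ is fixed with $\eta^2\le\Ts$.

\section{Theoretical Guarantees}

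\subsection{Parameter Convergence Results}

The rank count in the next proof follows \cite{Karafyllis2018}. Lemma 2 makes it applicable while the estimate is in motion.

\textit{Theorem 1:} Apply \eqref{law} with Algorithm 1 under Assumptions 1--2, or with its sampled mode under Assumption 1. On the maximal interval of existence $[0,t_{\rm f})$:
\begin{enumerate}
\item There are at most $N$ restarts, $\|\bm\theta-\vth_l\|\le\|\tth(0)\|$, and $\|\tth(t)\|\le\|\tth(0)\|$;
\item $\Pi(T)\tth(t)=\bm0$ whenever $T>0$ and $t\ge T+2\Ts$;
\item If $t_{\rm f}=\infty$, then $\Pi(t)$ is eventually a constant $\Pi_\infty$, and there is $T_*<\infty$ such that $\tth(t)=(I-\Pi_\infty)\tth(0)$ and $\Phi^T(t)\tth(t)=\bm0$ for $t\ge T_*$.
\end{enumerate}

\begin{IEEEproof}
1) Line 4 gives $\bm\theta-\vth_{l+1}=(I-\Pi(t_{l+1}))(\bm\theta-\vth_l)$. Since the ranges are nested,
\begin{align}\label{proj}
\bm\theta-\vth_l=(I-\Pi(t_l))\tth(0).
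\end{align}
The norm bounds follow because $\hth(t)$ is a convex combination of targets.

We claim that $\bm\xi_l(t_{l+1})\ne\bm0$ at every restart. Only test (b) needs an argument. If $\bm\xi_l(t_{l+1})=\bm0$, then \eqref{ker} gives $\Phi^T\bm\theta=\Phi^T\vth_l$ on $[0,t_{l+1}]$, so \eqref{nom} holds on $[t_l,t_{l+1}]$ with $\vth=\vth_l$. Lemma 2, or $\dot{\bm e}=\Lambda\bm e$ if $l=0$, yields $\|\bm e(t_{l+1})\|\le R_l$, contradicting (b). Hence $\bm\theta-\vth_l$ lies in $\ker\Psi(t_l)$ but not in $\ker\Psi(t_{l+1})$, and each restart raises the rank of $\Psi$.

2) Let $\bar t<T+\Ts$ be the first multiple of $\Ts$ with $\bar t\ge T$, and let $l$ be the last index with $t_l\le\bar t$. Either $t_l=\bar t$, or test (a) found $\bm\xi_l(\bar t)=\bm0$. In both cases $\Pi(\bar t)(\bm\theta-\vth_l)=\bm0$. By \eqref{proj}, the same holds for all later targets. For $t\ge\bar t+\Ts$ one has $\bm\pi_l(t)=\vth_l$, so $\hth(t)$ is a convex combination of $\vth_l$ and later targets. Thus $\Pi(\bar t)\tth(t)=\bm0$, which implies the claim.

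3) The rank of $\Pi$ attains its maximum at some $T>0$. Take $T_*=T+2\Ts$. Item 2 gives $\Pi_\infty\tth(t)=\bm0$ for $t\ge T_*$, and \eqref{proj} shows that $(I-\Pi_\infty)\tth$ is constant. Finally, $\Phi=\Pi_\infty\Phi$ by \eqref{ker}.
\end{IEEEproof}

\subsection{Closed-Loop Stability Results}

\textit{Theorem 2:} Let \eqref{plant} satisfy Assumption 1 and be driven by \eqref{law}, with $\bm x(0),\bm\theta,\hth(0)\in\Omega_{c_0}$. Consider either setting:
\begin{itemize}
\item[(G)] Assumption 2 holds, the gains are arbitrary positive numbers, and Algorithm 1 is used. The radius $c_0$ is arbitrary and unknown to the controller.
\item[(S)] The sampled mode is used, and $k_{{\rm c}1},\dots,k_{{\rm c}n}$ are chosen successively large enough, depending on $c_0$.
\end{itemize}
Then the following hold, where $C$ and the signal bounds depend only on $c_0$, $c_{\rm r}$, the known plant functions, and the design:
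\begin{enumerate}
\item The solution exists on $[0,\infty)$, all signals are bounded, and $\|\bm e(t)\|\le e^{-k_{\rm c}t}\|\bm e(0)\|+C\|\tth(0)\|$;
\item Without any excitation condition, there is a solution-dependent $T_*<\infty$ after which $\hth$ is constant and $\|\bm e(t)\|\le e^{-k_{\rm c}(t-T_*)}\|\bm e(T_*)\|$;
\item If $\Phi$ or $\Phi_{\rm s}$ is of partial IE at $T_{\rm a}$, then $\tth_\zeta(t)=\bm0$ for $t\ge T_{\rm a}+2\Ts$. If its inactive rows remain zero, then also $\dot{\bm e}=\Lambda\bm e$ for these $t$;
\item If $\Phi$ or $\Phi_{\rm s}$ is of IE at $T_{\rm e}$, then $\hth(t)=\bm\theta$ for $t\ge T_{\rm e}+2\Ts$, and for all $t\ge0$,
\[
\|\bm e(t)\|+\|\tth(t)\|\le Ce^{-k_{\rm c}(t-T_{\rm e})}\big(\|\bm e(0)\|+\|\tth(0)\|\big).
\]
\end{enumerate}

\begin{IEEEproof}
Theorem 1 gives $\|\vth_l\|\le3c_0$. We first bound $\bm e$ and $\hth,\dots,\hth^{(n-1)}$ on $[0,t_{\rm f})$.

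\emph{Setting G.} In stage $l$, these signals are bounded by $R_l+1$. For a given $c_0$, the integers $R_0$ and $\lceil\|\vth_l\|\rceil$ range over finite sets. By Lines 5--6, so does each $R_l$. Since $l\le N$, the bound is uniform.

\emph{Setting S.} We use a nested gain selection of the usual semiglobal type \cite{Teel1995}. Restarts are at least $\Ts$ apart and use a fixed profile, so $\hth,\dots,\hth^{(n-1)}$ have bounds independent of the gains. Both $e_i$ and $\bm\psi_i$ involve only $k_{{\rm c}1},\dots,k_{{\rm c},i-1}$. Given these gains, let $L_i\ge1$ bound $|e_i(0)|$ over all admissible data. Put $\bar e_i:=e_i/L_i$, $L_0:=1$, and $V:=\sum_{i=1}^n\bar e_i^2$. Then \eqref{err} gives
\begin{gather*}
\tfrac12\dot V=\sum_{i=1}^n(-k_{{\rm c}i}\bar e_i^2+\bar e_ih_i),\\
h_i:=\Big(\frac{L_i}{L_{i-1}}-\frac{L_{i-1}}{L_i}\Big)\bar e_{i-1}+\frac{\bm\psi_i^T\tth}{L_i}.
\end{gather*}
On $\{V\le n+1\}$, equation \eqref{lawa} bounds $\bm x_i$. Hence $|h_i|\le H_i$ there, with $H_i$ independent of $k_{{\rm c}i},\dots,k_{{\rm c}n}$. Choose $k_{{\rm c}i}\ge1+H_i^2/4$ for $i=1$ to $n$ in turn. Then $\dot V\le2(n-V)$ on this set. Since $V(0)\le n$, it follows that $V\le n$ throughout.

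In both settings, $\bm x$, $\Phi$, $u$, and the states of the stable filters \eqref{swap}--\eqref{mem} are therefore uniformly bounded. There are finitely many restarts, so $t_{\rm f}=\infty$. Variation of constants in \eqref{err} proves item 1, and Theorem 1(3) proves item 2.

Under partial IE, the columns of the regressor on the window span the coordinate subspace of $\mathcal I$. This subspace lies in the range of $\Pi(T_{\rm a})$, so Theorem 1(2) gives $\tth_\zeta=\bm0$. By \eqref{swap}, if a row of $\Phi_{\rm s}$ vanishes on an interval, so does that row of $\Phi$. Hence $\Phi^T\tth=\bm0$ if the inactive rows remain zero, which proves item 3.

Under IE, $\Pi(T_{\rm e})=I$, so $\tth=\bm0$ and $\dot{\bm e}=\Lambda\bm e$ after $T_{\rm e}+2\Ts$. Item 1 and Theorem 1(1) cover the earlier times, which proves item 4.
\end{IEEEproof}

\textit{Remark 2:} In item 4, neither the rate nor the constant depends on $\sigma$ or $\tau_{\rm d}$. This relies on noise-free data and exact rank decisions, as does the identifier of \cite{Karafyllis2018}, and no robustness to noise is claimed. In setting G, the gains are arbitrary, but the transitions may be very fast and the resulting transients very large.

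\subsection{Sharpness of the Growth Condition}

Let $\nu\le n-2$ and $\nu+2\le j\le n$. Consider \eqref{plant} with $N=1$, $\beta=1$, $\yr\equiv0$, and
\begin{gather}
\varphi_\nu=1,\qquad\varphi_n=-f,\qquad\varphi_i=0\ \text{ otherwise},\notag\\
f(\bm x):=\|\bm x_{\nu+1}\|^2+(1+x_j^2)^{p/2}.\label{bad}
\end{gather}
Assumption 2 holds if $0<p\le m/w_j$. For larger $p$, the next theorem rules out every estimate, including one planned with knowledge of $\theta$.

\textit{Theorem 3:} Let $p>(n-\nu)/(j-\nu-1)$. For every $c_0>0$ there is $M_0$ with the following property. Suppose that $\theta\le-M_0$ and that the gains, $\|\bm x(0)\|$, and $|\hat\theta^{(k)}(0)|$, $0\le k\le n-2$, are at most $c_0$. Then, for every $\hat\theta\in\mathcal C^{n-1}$, the closed loop \eqref{law}, \eqref{bad} satisfies
\begin{align}\label{div}
\hat\theta(t)-\theta\ge|\theta|/2+t^{\,n-\nu}
\end{align}
as long as its solution exists. If the solution exists on $[0,\infty)$, both $\hat\theta$ and $\bm e$ are unbounded.

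The proof needs a positivity property of a linear system. For $m\ge2$, let $A$ be the cyclic matrix defined by $A\bm Z=[Z_2,\dots,Z_m,Z_1]^T$, and let $\bm b:=[0,\dots,0,1]^T$.

\textit{Lemma 3:} There are $\varepsilon_0,c_1,C_1>0$, depending only on $m$, with the following property. Let
\[
d\bm Z/ds=(A+B(s))\bm Z+\bm b\,g(s),
\]
where $B$ and $g$ are continuous, $B$ is lower triangular, $\|B\|\le\varepsilon_0$, $g\ge1$, and $\|\bm Z(0)\|\le\varepsilon_0$. Then
\[
Z_1(s)\ge-C_1\|\bm Z(0)\|+c_1\int_0^s(s-r)^{m-1}\big(g(r)-1\big)dr.
\]

\begin{IEEEproof}
We decrease $\varepsilon_0$ finitely many times. Let $X(s,r)$ be the transition matrix of $A+B$. Write $\bm Z=a\bm u+\bm Z_\perp$ with $\bm u:=m^{-1/2}[1,\dots,1]^T$ and $\bm Z_\perp\perp\bm u$. One has $A\bm u=A^T\bm u=\bm u$ and $\bm Z_\perp^TA\bm Z_\perp\le\lambda\|\bm Z_\perp\|^2$, where $\lambda:=\cos(2\pi/m)<1$. In the cone $\mathcal K:=\{2\sqrt m\|\bm Z_\perp\|\le a\}$, one has $Z_1\ge a/(2\sqrt m)$, and unforced solutions satisfy
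\[
\frac{da}{ds}\ge(1-2\varepsilon_0)a,\qquad
\frac{d\|\bm Z_\perp\|}{ds}\le\lambda\|\bm Z_\perp\|+2\varepsilon_0a.
\]
For small $\varepsilon_0$, the cone is therefore forward invariant for the unforced system, with $da/ds\ge a/2$ in it.

Choose $s_0>0$ such that $e^{A\tau}\bm b$ is interior to $\mathcal K$ for all $\tau\ge s_0$. As $\varepsilon_0\to0$, $X(s,r)\to e^{A(s-r)}$ uniformly for $0\le s-r\le s_0+1$. Hence $X(r+s_0,r)\bm b$ lies in $\mathcal K$ and has $a\ge1/(2\sqrt m)$. With $\tau:=s-r$, this gives $X_{1m}(s,r)\ge e^{(\tau-s_0)/2}/(4m)$ for $\tau\ge s_0$.

For $\tau\le s_0$, use the Peano--Baker series. The matrices $A+B$ have ones on the superdiagonal and zeros above it. The $(1,m)$ entry of a product of $k$ of them is thus $0$ for $k<m-1$ and $1$ for $k=m-1$. For $k\ge m$, it differs from $(A^k)_{1m}\ge0$ by at most $(1+\varepsilon_0)^k-1$. So, for small $\varepsilon_0$,
\[
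X_{1m}\ge\frac{\tau^{m-1}}{(m-1)!}-\sum_{k\ge m}\frac{(1+\varepsilon_0)^k-1}{k!}\tau^k\ge\frac{\tau^{m-1}}{2(m-1)!}.
\]
The two ranges together give $X_{1m}(s,r)\ge c_1(s-r)^{m-1}$.

Finally, let $\bm Y(s):=X(s,0)\bm Z(0)+\int_0^{\min\{s,1\}}X(s,r)\bm b\,dr$. For $s\le s_0+1$, one has $Y_1\ge-C_1\|\bm Z(0)\|$. For small $\varepsilon_0$, the vector $\bm Y(s_0+1)$ is close to $\int_{s_0}^{s_0+1}e^{A\tau}\bm b\,d\tau$, an interior point of $\mathcal K$. Hence $\bm Y\in\mathcal K$ and $Y_1\ge0$ afterwards. The claim follows from $Z_1\ge Y_1+\int_0^sX_{1m}(s,r)(g(r)-1)dr$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 3]
Put $M:=-\theta$, $d:=\hat\theta-\theta$, and $z:=x_{\nu+1}+\hat\theta$, so that
\begin{align}\label{dz}
d=M+z-x_{\nu+1}.
\end{align}
Constants depend only on $c_0$ and \eqref{bad}. For large $M$, $d(0)>M/2$. We work on the longest initial interval on which $d\ge M/2$.

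\emph{Step 1: A scalar equation.} By \eqref{rec}, the control law is $\D^nx_1+\sum_{k<n}a_k\D^kx_1=0$, where the $a_k$ are polynomials in the gains. For \eqref{bad}, $\D^{i-1}x_1=x_i$ for $i\le\nu$, and $\D^{\nu+k}x_1=z^{(k)}$ for $0\le k<m$. Also $\D^nx_1=u-f\hat\theta+\hat\theta^{(m)}=z^{(m)}-fd$. Hence
\begin{align}\label{zeq}
z^{(m)}+\sum_{k=0}^{m-1}a_{\nu+k}z^{(k)}=fd-\sum_{i=1}^\nu a_{i-1}x_i.
\end{align}

\emph{Step 2: The region where $f$ is small.} The state crosses this region quickly, which we exploit through a small corrector. Let $\omega\ge1$ be a constant fixed in Step 3, and let $K:=\omega^m$. Take a bounded $\mathcal C^1$ function $h$ with $0\le h'\le1$ and $h'=1$ on $[-2\sqrt K,2\sqrt K]$. Define $\mu:=Kh(x_\nu)/M$ and $\kappa:=K+\dot\mu$. Since $\dot x_\nu=x_{\nu+1}-M$,
\[
\kappa=K\big(1-h'(x_\nu)\big)+Kh'(x_\nu)x_{\nu+1}/M.
\]
The first term lies between $0$ and $\min\{K,f/4\}$. Note that $|x_i|\le f$ and $x_i^2\le f$ for $i\le\nu+1$. For $M\ge4K$, it follows that $\kappa\le f/2$ and $\kappa(M-x_{\nu+1})\ge-3Kf$. By \eqref{dz}, the right side of \eqref{zeq} equals $\kappa z+F$, where
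\begin{align}\label{force}
F:=(f-\kappa)d+\kappa(M-x_{\nu+1})-\sum_{i=1}^\nu a_{i-1}x_i\ge\frac{Mf}{8}
\end{align}
for large $M$.

\emph{Step 3: A lower bound on $z$.} Let $s:=\omega t$ and
\begin{align*}
Z_k&:=(16K/M)\,\omega^{1-k}z^{(k-1)},\quad1\le k<m,\\
Z_m&:=(16K/M)\,\omega^{1-m}\big(z^{(m-1)}-\mu z\big).
\end{align*}
Then $dZ_k/ds=Z_{k+1}$ for $k<m-1$, and $dZ_{m-1}/ds=Z_m+\omega^{1-m}\mu Z_1$. The term $\dot\mu z$ cancels in the last equation:
\[
\frac{dZ_m}{ds}=Z_1+\frac{16}{M}\Big(F-\mu\dot z-\sum_{k=0}^{m-1}a_{\nu+k}z^{(k)}\Big).
\]
This is the system of Lemma 3 with $g=16F/M\ge2f$. Its matrix $B$ is lower triangular, and $\|B\|\le C(\omega^{-1}+|\mu|)$ if $|\mu|\le1$, with $C$ independent of $\omega$ and $M$. Fix $\omega$ with $C/\omega\le\varepsilon_0/2$. Both $\mu$ and $\bm Z(0)$ are then $O(1/M)$, so Lemma 3 applies for large $M$. Since $g-1\ge f\ge1$, it gives
\begin{gather}
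z(t)\ge-C+c_1MJ(t)/16,\label{zlow}\\
J(t):=\int_0^t(t-\tau)^{m-1}f(\bm x(\tau))\,d\tau\ge t^m/m.\notag
\end{gather}

\emph{Step 4: An upper bound on $x_{\nu+1}$.} Let $\ell:=w_j<m$, so that $x_{\nu+1}^{(\ell)}=x_j$ and $p>m/\ell>1$. We use Young's inequality as in the test-function method for blow-up \cite{Mitidieri2001}: for $r>0$,
\[
r^{\ell-1}|x_j|\le r^{m-1}|x_j|^p+r^{\alpha-1},\qquad\alpha:=\frac{\ell p-m}{p-1}.
\]
The hypothesis on $p$ gives $0<\alpha<\ell$, so the last term is integrable at $r=0$. Taylor's formula with integral remainder and $|x_j|^p\le f$ now yield
\begin{align}\label{xup}
x_{\nu+1}(t)\le C(1+t^m)+J(t)\le C\big(1+J(t)\big).
\end{align}

\emph{Step 5: Conclusion.} By \eqref{dz}, \eqref{zlow}, and \eqref{xup}, for large $M$,
\[
d\ge M-C+(c_1M/16-C)J\ge3M/4+t^m.
\]
Thus $d$ never reaches $M/2$, and \eqref{div} holds on the whole interval of existence. By \eqref{rec}, $z$ is a constant linear combination of $e_1,\dots,e_{\nu+1}$. So \eqref{zlow} shows that $\bm e$ is also unbounded if this interval is $[0,\infty)$.
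\end{IEEEproof}

\textit{Corollary 1:} Fix $\nu\le n-2$ and $\varepsilon\ge0$. Consider the plants that satisfy Assumption 1 and satisfy \eqref{growth} with the exponent increased by $\varepsilon$. Then $\varepsilon=0$ if and only if each of them admits gains and a HOT for which \eqref{law} gives bounded solutions on $[0,\infty)$ for all $\bm\theta$, all $\bm x(0)$, and all admissible references.

\begin{IEEEproof}
For $\varepsilon=0$, use Theorem 2. For $\varepsilon>0$, the class contains \eqref{bad} with $p=(m+\varepsilon)/w_j$, and Theorem 3 applies.
\end{IEEEproof}

\textit{Remark 3:} The failure is not caused by poor excitation, since $\psi_\nu\equiv1$ in \eqref{bad}. Theorem 3 also shows that, for this plant, the gains in any semiglobal result for \eqref{law} must be unbounded as the parameter ball grows. This applies to setting S and to \cite[Th.~2]{Shi2024}. The sharpness is for the class of plants and is proved in the last state equation. For a fixed $n$, we do not claim that the conditions on $\bm\varphi_i$ with $i<n$ are necessary.

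\section{Illustrative Examples}

The following cases are consequences of Theorems 2--3. No simulations are reported.

\textit{Case 1: Mass-spring-damper.} The model studied in \cite{Shi2024} has $n=3$, $\bm\varphi_1=\bm\varphi_3=\bm0$, and $\bm\varphi_2=[-x_2,-x_1,-x_2^3]^T$. With $\nu=2$, Assumption 2 is void. Under Algorithm 1, the unit gains used there give exponential tracking for every initial state and parameter.

\textit{Case 2: Third-order plants.} For $n=3$ and $\nu=1$, Assumption 2 reduces to
\[
\|\bm\varphi_3(\bm x)\|\le c(x_1,x_2)(1+x_3^2),
\]
with no growth restriction on $\bm\varphi_1$ or $\bm\varphi_2$. This resembles the Bernstein--Nagumo condition for second-order differential equations \cite{Nagumo1937}. The plant \eqref{bad} admits a global HOT if and only if $p\le2$.

\textit{Case 3: Fourth-order plants.} For $n=4$ and $\nu=1$, the regressor $\bm\varphi_3$ may be a quadratic polynomial in $x_3$, and $\bm\varphi_4$ may contain $x_3^3$, $x_3x_4$, and $|x_4|^{3/2}$. Neither the exponent $3$ nor the exponent $3/2$ can be increased.

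\section{Conclusions}

This paper has identified a growth threshold for modular backstepping without nonlinear damping in the noise-free setting. Under the weighted bound \eqref{growth}, critical exponents included, a staged HOT gives global boundedness and exponential tracking for arbitrary gains without excitation. If an exponent of the last state equation is exceeded, there are plants for which no HOT succeeds globally, although large gains still give semiglobal results. Measurement noise, useful transient bounds, and the weakest conditions on the intermediate regressors remain open.

\begin{thebibliography}{99}
\bibitem{Sastry1989} S. S. Sastry and A. Isidori, ``Adaptive control of linearizable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~11, pp.~1123--1131, 1989.
\bibitem{KKM1991a} I. Kanellakopoulos, P. V. Kokotovi\'c, and R. Marino, ``An extended direct scheme for robust adaptive nonlinear control,'' \emph{Automatica}, vol.~27, no.~2, pp.~247--255, 1991.
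\bibitem{Praly1991} L. Praly, G. Bastin, J.-B. Pomet, and Z. P. Jiang, ``Adaptive stabilization of nonlinear systems,'' in \emph{Foundations of Adaptive Control}. Springer, 1991.
\bibitem{KKM1991b} I. Kanellakopoulos, P. V. Kokotovi\'c, and A. S. Morse, ``Systematic design of adaptive controllers for feedback linearizable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~11, pp.~1241--1253, 1991.
\bibitem{Krstic1995} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{Ye2022} H. Ye, H. Wu, K. Zhao, and Y. Song, ``Adaptive control with global exponential stability for parameter-varying nonlinear systems under unknown control gains,'' arXiv:2210.12715, 2022.
\bibitem{DADS2026} I. Karafyllis, A. Aslanidis, and M. Krsti\'c, ``Partial-state deadzone-adapted disturbance suppression control for strict-feedback systems,'' arXiv:2610.05797, 2026.
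\bibitem{Pan2016} Y. Pan and H. Yu, ``Composite learning from adaptive dynamic surface control,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, pp.~2603--2609, 2016.
\bibitem{Shen2024} J. Shen, W. Wang, C. Wen, and J. L\"u, ``Composite learning adaptive control without excitation condition,'' arXiv:2408.01731, 2024.
\bibitem{Karafyllis2018} I. Karafyllis, M. Kontorinaki, and M. Krsti\'c, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.
\bibitem{Morse1992} A. S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992.
\bibitem{Nikiforov2001} V. O. Nikiforov and K. V. Voronov, ``Adaptive backstepping with a high-order tuner,'' \emph{Automatica}, vol.~37, no.~12, pp.~1953--1960, 2001.
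\bibitem{Nikiforov2022} V. Nikiforov, D. Gerasimov, and A. Pashenko, ``Modular adaptive backstepping design with a high-order tuner,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~5, pp.~2663--2668, 2022.
\bibitem{Shi2024} T. Shi, S. Li, C. Wen, and Y. Pan, ``Composite learning control with modular backstepping and high-order tuners,'' arXiv:2401.10785, 2024.
\bibitem{Sussmann1991} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~4, pp.~424--440, 1991.
\bibitem{Mazenc1994} F. Mazenc, L. Praly, and W. P. Dayawansa, ``Global stabilization by output feedback: Examples and counterexamples,'' \emph{Syst. Control Lett.}, vol.~23, no.~2, pp.~119--125, 1994.
\bibitem{Teel1995} A. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, no.~5, pp.~1443--1488, 1995.
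\bibitem{Mitidieri2001} E. Mitidieri and S. I. Pohozaev, ``A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities,'' \emph{Proc. Steklov Inst. Math.}, vol.~234, 2001.
\bibitem{Nagumo1937} M. Nagumo, ``\"Uber die Differentialgleichung $y''=f(x,y,y')$,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol.~19, pp.~861--866, 1937.
\end{thebibliography}

\end{document}
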